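# An Oscillation Criterion for Splitting Methods for the Implicit Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Pang proved the convergence of a splitting iteration for the implicit complementarity problem under a condition that makes the iteration map a contraction. We prove linear convergence under a weaker diagonal dominance condition, which can hold when that map is not nonexpansive in any norm. The obstacle may be evaluated at outdated iterates, with bounded lag. When such lags are allowed, we determine exactly which P-splittings give convergence to a unique solution for all right-hand sides and all obstacles that contract a given weighted maximum norm. For splittings with disjoint off-diagonal patterns, the characterization also holds without lags. As an application, we obtain a sharp parameter bound for the block SOR splitting of a linear complementarity problem whose matrix is an H-matrix with positive diagonal.

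**Key Words.** Implicit complementarity, matrix splitting, comparison matrix, block overrelaxation, convergence theory.

## 1. Introduction

Let $A$ be a real $n\times n$ matrix, $b\in R^n$ and $m:R^n\to R^n$. The implicit complementarity problem ICP$(A,b,m)$ asks for an $x$ with

$$Ax+b\ge0,\qquad x\ge m(x),\qquad (Ax+b)^T(x-m(x))=0.$$

We call $m$ the obstacle. The case $m=0$ is the linear complementarity problem (LCP).

Let $A=B-C$ be a P-splitting, meaning that $B$ has positive principal minors. For $a,u\in R^n$, write $S(a,u)$ for the unique solution $x$ of

$$\min\{x-a,\ Bx+b-Cu\}=0.$$

Pang [11, 12] studied the scheme

$$u^{k+1}=F(u^k),\qquad F(u)=S(m(u),u).\tag{1}$$

Let $\Delta$ be the diagonal part of $B$. Let $\bar B$ be its comparison matrix, with entries $|B_{ii}|$ on the diagonal and $-|B_{ij}|$ elsewhere. We call $B$ an H-matrix if $\bar B$ is a nonsingular M-matrix. Theorem 3.2 of [11] says that (1) converges to a solution if $B$ is an H-matrix with positive diagonal and, for some matrix $E$,

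$$|m(u)-m(v)|\le E|u-v|\ \text{ for all }u,v,\qquad \rho\big(\bar B^{-1}\max(\Delta E,|C|)\big)<1.\tag{2}$$

For the LCP, (2) becomes $\rho(\bar B^{-1}|C|)<1$. This condition goes back to Ahn [1] and has remained the standard one for H-matrices; see [6, Section 5.3] and [2], and [8] for linear systems. More recent work on the ICP treats modulus-based iterations [9, 10, 13], again by bounding each error in terms of the preceding one.

We estimate instead the length of the interval in which each coordinate oscillates. The worst case of this length for a single row can be computed exactly. This gives three results.

First, Theorem 3.2 replaces (2) by a weaker system of linear inequalities for a positive weight vector. It is weaker even for the LCP, and it covers maps $F$ that are not nonexpansive in any norm.

Second, there is a converse. Put $c_i=C_{ii}/B_{ii}$ and define

$$\hat C_{ii}=|C_{ii}|,\qquad \hat C_{ij}=\min_{0\le t\le1}|C_{ij}-t\,c_iB_{ij}|\quad(j\ne i).\tag{3}$$

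Fix $d>0$ and let $\|u\|_d=\max_i|u_i|/d_i$. Allow the components of $m$ to be evaluated with bounded lag. Theorem 3.5 shows that a P-splitting gives convergence to a unique solution, for every $b$ and every $\|\cdot\|_d$-contraction $m$, if and only if

$$\rho(B^{-1}C)<1\quad\text{and}\quad \hat Cd\le\bar Bd.$$

Our proof of necessity uses lags in general. It needs none if $B_{ij}C_{ij}=0$ for all $i\ne j$, as in point SOR and in block Jacobi and Gauss–Seidel.

Third, for an LCP whose matrix is an H-matrix with positive diagonal, the block SOR splitting converges for $0<\omega<2/(1+\rho_0)$. Here $\rho_0$ is the *block* Jacobi radius of the comparison matrix. The block corollary in [11] covers $\omega=1$.

Three ideas are borrowed. Passing from diameter estimates to convergence follows Ćirić [5]. Using delays to obtain a converse follows Chazan and Miranker [4]. The quantity $g_1$ below is the $\ell_1$ gain of a linear filter, familiar from robust control [7]. The additional step is the exact treatment of contact with the obstacle.

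Two sections follow. Section 2 describes the algorithms and analyzes a single row. Section 3 contains the convergence theorem, its converses and its specializations. Standard facts about M-matrices and nonnegative matrices are taken from [3].

## 2. Iterative Methods and Their Rows

We study the following extension of (1).

**Algorithm I.** (Lagged obstacle) Choose an integer $N\ge0$ and arbitrary vectors $u^0,\dots,u^N$. For $k\ge N$, choose indices $l(i,k)\in\{k-N,\dots,k\}$ and set

$$a_i^{k+1}=m_i(u^{l(i,k)})\quad(i=1,\dots,n),\qquad u^{k+1}=S(a^{k+1},u^k).$$

For $N=0$ this is (1). Positive $N$ allows, for example, several sweeps between evaluations of $m$.

**Algorithm II.** (Block overrelaxation for the LCP) Write $A=D+L+U$, the sum of its block diagonal, strictly block lower and strictly block upper parts. For parameters $\omega>0$ and $\alpha$, apply (1) to ICP$(\omega A,\omega b,0)$ with

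$$B=D+\alpha L,\qquad C=(1-\omega)D+(\alpha-\omega)L-\omega U.$$

Each sweep solves one LCP per diagonal block, and $\alpha=\omega$ gives the block SOR splitting. The relaxation occurs inside the subproblems. This distinguishes it from the modified block SOR method described in [11], which relaxes after solving them.

The $i$-th row of either algorithm is a scalar recursion

$$x^k=\max\{a^k,\ cx^{k-1}+\beta\cdot v^k+\gamma\cdot v^{k-1}+q\}.\tag{4}$$

Here $x^k=u_i^k$, the vector $v^k$ lists the other coordinates of $u^k$, and $a^k$ now denotes the $i$-th component of the obstacle. The coefficients are

$$c=c_i,\qquad \beta_j=-B_{ij}/B_{ii},\qquad \gamma_j=C_{ij}/B_{ii},\qquad q=-b_i/B_{ii},$$

with $\omega b$ in place of $b$ for Algorithm II.

For the rest of this section assume $|c|<1$, and regard $(a^k,v^k)$ as an input. Given $\eta\ge0$ and $r_j\ge0$, call $(a,v)$ *admissible* if $|a|\le\eta$ and $|v_j|\le r_j$ for all $j$. Put $\delta=\gamma+c\beta$ and

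$$p=\sum_j|\beta_j|r_j,\qquad h_0=\sum_j|\gamma_j|r_j,\qquad h_1=\sum_j|\delta_j|r_j,$$

$$g_1=p+\frac{h_1}{1-|c|},\qquad g_2=|c|\eta+p+\frac{h_0+h_1-|c|p}{2},\qquad g=\max\{\eta,g_1,g_2\}.$$

In terms of the *state* $s^k=cx^k+\gamma\cdot v^k+q$, recursion (4) reads

$$x^k=\max\{a^k,s^{k-1}+\beta\cdot v^k\},\qquad s^k=\varphi_{a^k,v^k}(s^{k-1}),$$

where

$$\varphi_{a,v}(s)=c\max\{a,s+\beta\cdot v\}+\gamma\cdot v+q.$$

Each $\varphi_{a,v}$ has Lipschitz constant at most $|c|$. The next two propositions show that $2g$ is the worst persistent oscillation of $x^k$.

**Proposition 2.1.** *For every $q$ there are a nonempty compact interval $J$ and an interval $X$ of length $2g$ such that, for all $s\in J$ and all admissible $(a,v)$,*

$$\varphi_{a,v}(s)\in J,\qquad \max\{a,s+\beta\cdot v\}\in X.$$

**Proof.** For a number $y$ to be chosen, set

$$z=\max\{-\eta,y\}+2g,\qquad J=[y+p,z-p],\qquad X=[z-2g,z].$$

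The number $\max\{-\eta,y\}$ is at least $y$ and at least $(1-|c|)y-|c|\eta$. Therefore

$$z\ge y+2g_1,\qquad z\ge(1-|c|)y+|c|\eta+(2-|c|)p+h_0+h_1.\tag{5}$$

In particular $J$ is nonempty. For $s\in J$ we have $s+\beta\cdot v\in[y,z]$. Since $z\ge\eta$, the assertion about $X$ follows.

Suppose $c\ge0$. Then

$$\varphi_{a,v}(s)=\max\{ca+\gamma\cdot v,\ cs+\delta\cdot v\}+q.$$

Choose $y$ so that $q=(1-c)(y+g_1)$. For $s\in J$, (5) gives

$$y+p\le cs+\delta\cdot v+q\le cz+(1-c)(y+2g_1)-p\le z-p,$$

$$ca+\gamma\cdot v+q\le c\eta+h_0+(1-c)(y+p)+h_1\le z-p.$$

Thus $\varphi_{a,v}(s)\in J$.

Suppose $c<0$. The same formula for $\varphi_{a,v}$ holds with a minimum in place of the maximum. Choose $y$ so that

$$q=z+|c|y-(1-|c|)g_1.\tag{6}$$

This is possible because the right side is a continuous increasing function of $y$ with range $R$. For $s\in J$, (5) now gives

$$z-p\ge cs+\delta\cdot v+q\ge(1-|c|)(z-2g_1)+|c|y+p\ge y+p,$$

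$$ca+\gamma\cdot v+q\ge-|c|\eta-h_0+z+|c|y-(1-|c|)p-h_1\ge y+p.$$

Again $\varphi_{a,v}(s)\in J$. Q.E.D.

**Proposition 2.2.** *For every $\varepsilon>0$ there are a number $q$ and a periodic solution $(x^k,a^k,v^k)$ of (4), with $a^k=\pm\eta$ and $v_j^k=\pm r_j$, such that $\max_kx^k-\min_kx^k>2g-\varepsilon$.*

**Proof.** Every periodic admissible input has a periodic solution with states in $J$, because the composition of the maps $\varphi$ over a period is a contraction of $J$. All inputs below take the stated extreme values, and unspecified signs are arbitrary.

*Case 1: $g=\eta$.* Keep $v^k$ constant and let $a^k$ alternate in sign. For sufficiently negative $q$, the sequence $x^k=a^k$ is a solution.

*Case 2: $g=g_1$.* Take $q=(1-c)(g_1-\eta)$ and $a^k=-\eta$. For periodic $v^k$, the sequence

$$x^k=g_1-\eta+\beta\cdot v^k+\sum_{l\ge1}c^{l-1}\delta\cdot v^{k-l}\tag{7}$$

is at least $-\eta$ and solves (4). Choose the signs on a block of $t$ consecutive steps to minimize their contribution to (7) at the end of the block. Choose them on a second block to maximize it. As $t\to\infty$, the two end values tend to $-\eta$ and $2g_1-\eta$.

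*Case 3: $g=g_2$ and $c\ge0$.* Use the same $q$. Begin the period with the minimizing block of Case 2, on which $a^k=-\eta$. On this block, the actual states and those of (7) are moved by the same contractions. Their initial distance is bounded independently of $t$. Hence the value of $x$ at the end of the block tends to $-\eta$.

Complete the period with two steps. In the first take $a=\eta$ and $\gamma\cdot v=h_0$, and in the second take $\beta\cdot v=p$. The second produces

$$x\ge c\eta+h_0+q+p=2g_2-\eta.$$

*Case 4: $g=g_2$ and $c<0$.* Define $q$ by (6) with $y=-\eta$, so that $z=2g_2-\eta$. Then $-|c|\eta-h_0+q=p-\eta$, the left endpoint of $J$. Consequently a step with $a=\eta$ and $\gamma\cdot v=-h_0$ sends all of $J$ to $p-\eta$. Call such a step a reset.

Use a period of five steps. After a reset, take $a=-\eta$ and $\beta\cdot v=-p$, which gives $x=-\eta$. Reset again. Next take $a=-\eta$ and $\delta\cdot v=h_1$. Since $p-\eta+\beta\cdot v\ge-\eta$, the new state is

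$$c(p-\eta)+h_1+q=z-p.$$

Finally take $\beta\cdot v=p$, which gives $x=z=2g_2-\eta$. Q.E.D.

## 3. A Convergence Theory Based on Oscillation

Suppose $B$ has positive diagonal. For a row with $|c_i|<1$, define $V_{ii}=W_{ii}=0$ and, for $j\ne i$,

$$V_{ij}=\frac1{B_{ii}}\left(|B_{ij}|+\frac{|C_{ij}-c_iB_{ij}|}{1-|c_i|}\right),\qquad W_{ij}=\frac{|B_{ij}|+\hat C_{ij}}{B_{ii}}.$$

For vectors $d>0$ and $e\ge0$, put

$$\Gamma_i(d,e)=\max\{e_i,\ (Vd)_i,\ |c_i|e_i+(Wd)_i\}.$$

By (3), $\hat C_{ij}$ is the distance from a point to a segment, so

$$2\hat C_{ij}=|C_{ij}|+|C_{ij}-c_iB_{ij}|-|c_iB_{ij}|.$$

Thus $\Gamma_i(d,e)$ is the number $g$ of Section 2 for row $i$, with $r_j=d_j$ and $\eta=e_i$. The same identity and the triangle inequality give, for $j\ne i$,

$$(1-|c_i|)V_{ij}\ \le\ W_{ij}\ \le\ \frac{|B_{ij}|+|C_{ij}|}{B_{ii}},\tag{8}$$

where the middle term is the average of the outer two. Also $W_{ij}\le V_{ij}$, by taking $t=1$ in (3).

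For a P-splitting and fixed $b$, a *run* of length $T$ consists of points $u^0,\dots,u^T$ and obstacles $a^1,\dots,a^T$ with $u^k=S(a^k,u^{k-1})$. Call a pair of runs *$R$-confined* if

- any two of their $2T+2$ points are within $R$ in $\|\cdot\|_d$, and
- any two of their $2T$ obstacles satisfy $|a-a'|\le Re$.

**Proposition 3.1.** *If $|c_i|<1$, any two $R$-confined runs $u,\tilde u$ of length $T\ge2$ satisfy*

$$|u_i^T-\tilde u_i^T|\le R\left(\Gamma_i(d,e)+\frac{2(|C|d)_i}{B_{ii}-|C_{ii}|}\,|c_i|^{T-1}\right).$$

**Proof.** Translate each coordinate $j\ne i$ so that its values in both runs lie in $[-Rd_j/2,Rd_j/2]$. Translate coordinate $i$ together with its obstacle so that the obstacle values lie in $[-Re_i/2,Re_i/2]$. In (4) this changes only $q$, and it does so in the same way for both runs. Proposition 2.1 therefore supplies intervals $J$ and $X$ common to both runs, and $X$ has length $R\Gamma_i(d,e)$.

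For either run, $\operatorname{dist}(s^k,J)\le|c_i|\operatorname{dist}(s^{k-1},J)$. Taking $k=1$ and using the triangle inequality, we get

$$\operatorname{dist}(s^0,J)\le\frac{|s^1-s^0|}{1-|c_i|}\le\frac{R(|C|d)_i}{B_{ii}-|C_{ii}|}.$$

Finally,

$$\operatorname{dist}(x^T,X)\le\operatorname{dist}(s^{T-1},J)\le|c_i|^{T-1}\operatorname{dist}(s^0,J).$$

Adding the two distances to the length of $X$ proves the claim. Q.E.D.

We can now state the main convergence result.

**Theorem 3.2.** *Let $A=B-C$ with $|C_{ii}|<B_{ii}$ for all $i$. Suppose that there are vectors $d>0$ and $e\ge0$ such that*

$$|m(u)-m(v)|\le\|u-v\|_d\,e\quad\text{for all }u,v,\tag{9a}$$

$$\Gamma_i(d,e)<d_i\quad\text{for all }i.\tag{9b}$$

*Then $(B,C)$ is a P-splitting, and ICP$(A,b,m)$ has a unique solution $u^*$ for every $b$. Every sequence generated by Algorithm I, and in particular by (1), converges R-linearly to $u^*$.*

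Two remarks precede the proof. First, if $m$ has the majorant $E$ in (2), then (9a) holds with $e=Ed$. Condition (9b) is then a system of linear inequalities in $d$, which can be tested by linear programming. Second, for the LCP we may take $e=0$. Since $W\le V$, a suitable $d$ then exists exactly when $\rho(V)<1$.

**Proof of Theorem 3.2.** From $Vd<d$ we obtain $\bar Bd>0$. Hence $B$ is an H-matrix with positive diagonal, and so a P-matrix. By Proposition 3.1, there are $T\ge2$ and $\tau\in(0,1)$ such that

$$\|u^T-\tilde u^T\|_d\le\tau R\quad\text{for all $R$-confined pairs of runs of length }T.\tag{10}$$

The rest of the proof uses only (9a) and (10).

Take a sequence generated by Algorithm I and let $M=N+T$. Write $R(j,K)$ for the diameter of $\{u^j,\dots,u^K\}$. If $j+M\le k,l\le K$, the runs of length $T$ ending at $u^k$ and $u^l$ are $R(j,K)$-confined. Indeed, their points, and all the points at which their obstacles were evaluated, have indices between $j$ and $K$. Thus

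$$R(j+M,K)\le\tau R(j,K).$$

In particular, for $K\ge M$,

$$R(0,K)\le R(0,M)+R(M,K)\le R(0,M)+\tau R(0,K).$$

The sequence is therefore bounded, and

$$R(jM,\infty)\le\frac{\tau^j}{1-\tau}R(0,M).$$

So it converges R-linearly to some $u^*$. The obstacles converge to $m(u^*)$. Letting $k\to\infty$ in

$$\min\{u^{k+1}-a^{k+1},\ Bu^{k+1}+b-Cu^k\}=0$$

shows that $u^*$ solves the ICP.

Two solutions at distance $R$ give two constant $R$-confined runs. By (10), $R\le\tau R$, so the solutions coincide. Q.E.D.

**Corollary 3.3.** *Suppose $B$ has positive diagonal. The hypotheses of Theorem 3.2 hold whenever $|C|d<\bar Bd$ and $m$ is a $\|\cdot\|_d$-contraction for some $d>0$. In particular, they follow from the hypotheses of Pang's theorem.*

**Proof.** Take $e=\theta d$, where $\theta<1$ is a contraction constant. The assumed inequality says that

$$\sum_{j\ne i}(|B_{ij}|+|C_{ij}|)d_j/B_{ii}<(1-|c_i|)d_i.$$

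Hence $|c_i|<1$, and (8) yields (9b).

Under Pang's hypotheses, $\bar B-\max(\Delta E,|C|)$ is a nonsingular M-matrix. It therefore maps some $d>0$ to a positive vector. Then $|C|d<\bar Bd$ and $\Delta Ed<\bar Bd\le\Delta d$. Thus $Ed<d$, and $m$ is a contraction. Q.E.D.

We turn to necessity. The next result shows that, for Algorithm I, the threshold in (9b) cannot be raised in any row, whatever the signs and sizes of that row's entries.

**Proposition 3.4.** *Let $(B,C)$ be a P-splitting, $d>0$ and $e\ge0$. Suppose $|c_i|<1$ and $\Gamma_i(d,e)>d_i$ for some $i$. Then there are $b$, $\theta\in(0,1)$ and an affine $m$ with*

$$|m_i(u)-m_i(v)|\le\theta e_i\|u-v\|_d,\qquad |m_j(u)-m_j(v)|\le\theta d_j\|u-v\|_d\quad(j\ne i),$$

*for which Algorithm I generates a nonconstant periodic sequence.*

**Proof.** Apply Proposition 2.2 to row $i$, with $r_j=d_j$ and $\eta=e_i$. We obtain a periodic solution whose extreme values of $x$ are $\bar x\pm\xi$, with $\xi>d_i$. Define $u_i^k=x^k$ and $u_j^k=v_j^k$, and set

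$$m_i(u)=e_i\frac{u_i-\bar x}{\xi},\qquad m_j(u)=d_j\frac{u_i-\bar x}{\xi}\quad(j\ne i).$$

The Lipschitz bounds hold with $\theta=d_i/\xi$.

Let $N$ be the period. Both extremes of $x$ occur among any $N$ consecutive iterates. We can therefore choose the lags so that, at step $k$, the obstacle in row $i$ is the prescribed input $\pm e_i$ and the obstacle in row $j\ne i$ is $v_j^k=\pm d_j$.

Put $b_i=-qB_{ii}$, so that row $i$ is satisfied. For $j\ne i$, take $b_j$ so large that $(Bu^k+b-Cu^{k-1})_j\ge0$ throughout the period. These coordinates equal their obstacles, so their rows are satisfied too. Q.E.D.

For the class of all contractive obstacles, the case of equality can be settled as well.

**Theorem 3.5.** *For a P-splitting $(B,C)$ of $A$ and a vector $d>0$, the following are equivalent.*

*(a) For every $b$ and every $\|\cdot\|_d$-contraction $m$, ICP$(A,b,m)$ has a unique solution, and every sequence generated by Algorithm I converges to it.*

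*(b) $\rho(B^{-1}C)<1$ and $\hat Cd\le\bar Bd$.*

*When they hold, the convergence is R-linear. If $B_{ij}C_{ij}=0$ for all $i\ne j$, the equivalence remains true with Algorithm I replaced by scheme (1).*

**Proof.** We begin with an observation. Suppose all $|c_i|<1$. Then $\hat Cd\le\bar Bd$ is equivalent to

$$|c_i|d_i+(Wd)_i\le d_i\quad\text{for all }i.\tag{11}$$

By (8), this implies $Vd\le d$. If $(Vd)_i=d_i$, the first inequality of (8) is an equality throughout row $i$. Since the middle term is the average of the others, so is the second. Hence (11) implies

$$Vd\le d,\qquad\text{and}\qquad (|C|d)_i=(\bar Bd)_i\ \text{ whenever }(Vd)_i=d_i.\tag{12}$$

*(b) implies (a).* The inequality in (b) gives $|c_i|\le1$. If $|c_i|=1$, it forces all off-diagonal entries in row $i$ of $B$ and $C$ to vanish. Then $C-c_iB$ is singular, contrary to $\rho(B^{-1}C)<1$. Thus all $|c_i|<1$, and (11) and (12) hold.

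Call $i$ *strict* if $(Vd)_i<d_i$. For $j\ne i$, draw an arc $i\to j$ if $V_{ij}>0$, that is, if $B_{ij}$ or $C_{ij}$ is nonzero. Let $K$ consist of the indices from which a strict index can be reached, including the strict indices themselves. Let $I$ be the complement of $K$. Then $B_{IK}=C_{IK}=0$. We establish (10), for slightly changed weights, separately on $K$ and $I$; either set may be empty.

We have $V_{KK}d_K\le d_K$, and every index of $K$ has a path in $K$ to a row where this inequality is strict. Hence $\rho(V_{KK})<1$. Define $w\ge0$ by $w_I=0$ and $w_K=V_{KK}w_K+\mathbf 1$, and put $d'=d+\varepsilon w$. Then

$$(Vd')_i\le d_i'-\varepsilon\qquad(i\in K).$$

Choose $\theta<1$ larger than the contraction constant of $m$, and put $e=\theta d$. For small $\varepsilon>0$, (9a) holds with $d'$ in place of $d$. If $c_i\ne0$, (11) gives $|c_i|e_i+(Wd)_i<d_i$, and this persists for $d'$ when $\varepsilon$ is small. If $c_i=0$, row $i$ of $W$ equals row $i$ of $V$. Therefore $\Gamma_i(d',e)<d_i'$ for all $i\in K$. Proposition 3.1 gives the estimate (10) in these coordinates for all large $T$.

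On $I$ we have $d'=d$. Block triangularity gives $\rho(H)<1$ for $H=B_{II}^{-1}C_{II}$. Fix a large $T$ for which, in addition, $H^T$ has norm less than one in $\|\cdot\|_{d_I}$.

Consider two runs that are $R$-confined with respect to $d'$ and $e$, where $R>0$. Put $y^k=(u^k-\tilde u^k)_I/R$. Then $|y^k|\le d_I$. Moreover, for $i\in I$, $1\le k\le T$ and $\sigma=\pm1$,

$$\sigma y_i^k\le\theta d_i\quad\text{or}\quad\sigma(B_{II}y^k-C_{II}y^{k-1})_i\le0.\tag{13}$$

For $\sigma=1$, the first alternative holds if $u_i^k$ equals its obstacle, and the second holds otherwise. For $\sigma=-1$, exchange the runs.

The sequences $(y^0,\dots,y^T)$ satisfying $|y^k|\le d_I$ and (13) form a compact set. It therefore suffices to prove $|y^T|<d_I$ for each of them.

Let $I_k=\{i\in I:|y_i^k|=d_i\}$. Suppose $k\ge1$ and $i\in I_k$, and let $\sigma$ be the sign of $y_i^k$. By (12) and (13),

$$0\ge\sigma(B_{II}y^k-C_{II}y^{k-1})_i\ge(\bar Bd-|C|d)_i=0.$$

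Thus row $i$ of $B_{II}y^k=C_{II}y^{k-1}$ holds. Equality also forces $j\in I_k$ whenever $B_{ij}\ne0$, and $j\in I_{k-1}$ whenever $C_{ij}\ne0$. Since principal submatrices of $B$ are nonsingular, induction on $k$ shows that $y^k$ agrees with $H^ky^0$ on $I_k$. But $|H^Ty^0|<d_I$, so $I_T$ is empty.

This proves (10) for $d'$ and $e$. The proof of Theorem 3.2 now gives (a), with R-linear convergence.

*(a) implies (b).* First we show $|c_i|<1$. Take $m=0$, and hold the coordinates $j\ne i$ at zero by choosing $b_j$ large. Row $i$ becomes $x^k=\max\{0,c_ix^{k-1}+q\}$. If $c_i\ge1$, the choice $q=1-c_i$ gives the two fixed points $0$ and $1$. If $c_i\le-1$, the choice $q=1$ gives the cycle $0,1,0,1,\dots$. Both contradict (a).

Proposition 3.4 with $e=d$ now gives (11). Hence $\hat Cd\le\bar Bd$ and $Vd\le d$.

Let $Cw=\lambda Bw$, where $w$ is complex and $\|w\|_d=1$. Suppose $|\lambda|>1$, and let $I_0=\{i:|w_i|=d_i\}$. In the notation of Section 2, row $i$ reads

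$$(\lambda-c_i)\Big(w_i-\sum_{j\ne i}\beta_jw_j\Big)=\sum_{j\ne i}\delta_jw_j.$$

For $i\in I_0$ it follows that

$$d_i\le\sum_{j\ne i}\left(|\beta_j|+\frac{|\delta_j|}{|\lambda-c_i|}\right)|w_j|\le(Vd)_i\le d_i.$$

Since $|\lambda-c_i|>1-|c_i|$, equality forces $\delta=0$, and $\beta_j=0$ for $j\notin I_0$. Consequently $B_{I_0I_0}w_{I_0}=0$, which is impossible for a P-matrix.

Suppose $|\lambda|=1$. We may assume $\operatorname{Re}w\ne0$. For $b=0$ and the constant obstacle $m=-2d$, the vectors $u^k=\operatorname{Re}(\lambda^kw)$ satisfy (1). They do not converge to the solution $0$, because a subsequence of $\lambda^k$ tends to $1$. Hence $\rho(B^{-1}C)<1$.

*The last assertion.* In the proof of necessity, lags were used only to obtain (11). Suppose the off-diagonal patterns are disjoint, so that $\hat C=|C|$, and suppose (11) fails in row $i$. Choose $\sigma=\pm1$ with $\sigma c_i=|c_i|$. Then

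$$\sum_{j\ne i}|\sigma\beta_j+\gamma_j|d_j>|\sigma-c_i|d_i.$$

So there is a real vector $w$ with $w_i=d_i$, with $|w_j|<d_j$ for $j\ne i$, and with

$$(\sigma-c_i)w_i=\sum_{j\ne i}(\sigma\beta_j+\gamma_j)w_j.$$

Put $b_i=0$ and $m_i=-2d_i$. For $j\ne i$, put $m_j(u)=\sigma w_ju_i/d_i$ and take $b_j$ large. Then $m$ is a contraction, $0$ is a solution, and $u^k=\sigma^kw$ satisfies (1). Thus (a) fails already without lags. Q.E.D.

For one sign pattern, Theorem 3.2 is also exact for each prescribed majorant $E$, again without lags.

**Proposition 3.6.** *Let $B$ be a nonsingular M-matrix, $C\ge0$ and $E\ge0$. Suppose that (1), with $b=0$ and $m(u)=Eu$, converges to $0$ from every starting vector. Then the hypotheses of Theorem 3.2 hold with $e=Ed$ for some $d>0$.*

**Proof.** Let $\Psi(w)=\max\{Ew,\Delta^{-1}(\Delta-B+C)w\}$. For $\varepsilon>0$, Brouwer's theorem gives a positive vector $w_\varepsilon$ in the unit simplex and a number $t_\varepsilon$ with

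$$\Psi(w_\varepsilon)+\varepsilon\mathbf1=t_\varepsilon w_\varepsilon.$$

If some $t_\varepsilon\le1$, then $d=w_\varepsilon$ satisfies $Ed<d$ and $Cd<Bd$. The conclusion follows from (8), as in Corollary 3.3.

Otherwise, a limit point as $\varepsilon\to0$ gives $w\ge0$, $w\ne0$, with $\Psi(w)\ge w$. Let $u\ge w$ and $x=F(u)$. Then $x\ge Ew$ and $Bx\ge Cw$. Suppose $I=\{i:x_i<w_i\}$ is nonempty. For $i\in I$ we have $w_i>(Ew)_i$, so

$$(Bw)_i\le(Cw)_i\le(Bx)_i.$$

The off-diagonal entries of $B$ are nonpositive, so $B_{II}(w-x)_I\le0$. This contradicts $B_{II}^{-1}\ge0$. Hence $F(u)\ge w$, and the iterates starting at $w$ cannot converge to $0$. Q.E.D.

We next specialize Theorem 3.2 to block overrelaxation.

**Corollary 3.7.** *Let $A$ be an H-matrix with positive diagonal. Let $\bar D$ be the comparison matrix of its block diagonal part, and put $\rho_0=\rho(\bar D^{-1}(|L|+|U|))$. If*

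$$0<\omega<\frac{2}{1+\rho_0},\qquad 0\le\alpha\le\max\{1,\omega\},$$

*then Algorithm II converges R-linearly to the solution of the LCP, for every $b$ and every starting vector. If $\rho_0>0$, convergence can fail at $\alpha=\omega=2/(1+\rho_0)$ for a matrix with positive diagonal and the same comparison matrix as $A$.*

**Proof.** Since $A$ is an H-matrix, $\rho_0<1$. Here $c_i=1-\omega$ and

$$C-(1-\omega)B=\omega(\alpha-1)L-\omega U.$$

Put

$$\kappa=\frac{\omega}{1-|1-\omega|}=\max\Big\{1,\frac{\omega}{2-\omega}\Big\}.$$

For $j\ne i$, the number $A_{ii}V_{ij}$ equals $|A_{ij}|$ inside a diagonal block. It equals $(\alpha+\kappa|1-\alpha|)|A_{ij}|$ below the diagonal blocks and $\kappa|A_{ij}|$ above them.

The convex function $\alpha+\kappa|1-\alpha|$ equals $\kappa$ at both ends of the stated interval for $\alpha$. It is therefore at most $\kappa$ throughout. Also $\kappa\rho_0<1$, so $\bar D-\kappa(|L|+|U|)$ is a nonsingular M-matrix. It maps some $d>0$ to a positive vector, and then $Vd<d$. Theorem 3.2 applies with $e=0$.

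For the last assertion, use the matrix $A'=\bar D-|L|+|U|$. At the stated parameters,

$$B+C=\omega(\rho_0\bar D-|L|-|U|)$$

has a real null vector $w\ne0$, by the Perron–Frobenius theorem. Choose $u^*>|w|$ and $b=-A'u^*$. Then Algorithm II generates $u^k=u^*+(-1)^kw$. Q.E.D.

We finish with an example in which Theorem 3.2 applies although $F$ is not nonexpansive in any norm.

**Example 3.8.** Let $m=0$, let $0<t,c<1$, and take

$$B=\begin{pmatrix}1&-t&0\\0&1&-t\\t&0&1\end{pmatrix},\qquad C=cB.$$

For $d=\mathbf1$ and $e=0$ we have $\Gamma_i=t$. Thus (1) converges for all such $t$ and $c$ and every $b$. In contrast, the spectral radius in (2) is $c(1+t)/(1-t)$, which can be arbitrarily large.

Let $w^1,w^2,w^3$ be the columns of

$$(1+t^3)B^{-1}=\begin{pmatrix}1&t&t^2\\-t^2&1&t\\-t&-t^2&1\end{pmatrix},$$

and put $\Pi_ju=u-u_jw^j$. Since $C$ is invertible, there is a nonempty open set of vectors $u$ for which the subproblem is strictly complementary and only the $j$-th coordinate of $F(u)$ vanishes. On that set the derivative of $F$ is $c\Pi_j$. If $F$ were nonexpansive in some norm, we would therefore have $\rho(c^3\Pi_3\Pi_2\Pi_1)\le1$.

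At $t=1$, however,

$$\Pi_3\Pi_2\Pi_1(x,y,0)^T=(-3x-2y,\ -2x-y,\ 0)^T,$$

so $-2-\sqrt5$ is an eigenvalue of the product. By continuity, $F$ is not nonexpansive in any norm when $t$ and $c$ are sufficiently close to $1$.

## REFERENCES

1. Ahn, B.H., "Solution of nonsymmetric linear complementarity problems by iterative methods," *Journal of Optimization Theory and Applications* 33 (1981) 175–185.
2. Bai, Z.Z., "On the convergence of the multisplitting methods for the linear complementarity problem," *SIAM Journal on Matrix Analysis and Applications* 21 (1999) 67–78.
3. Berman, A. and R.J. Plemmons, *Nonnegative matrices in the mathematical sciences* (SIAM 1994).
4. Chazan, D. and W. Miranker, "Chaotic relaxation," *Linear Algebra and its Applications* 2 (1969) 199–222.
5. Ćirić, Lj.B., "A generalization of Banach's contraction principle," *Proceedings of the American Mathematical Society* 45 (1974) 267–273.
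6. Cottle, R.W., J.S. Pang and R.E. Stone, *The linear complementarity problem* (Academic Press 1992).
7. Dahleh, M.A. and Y. Ohta, "A necessary and sufficient condition for robust BIBO stability," *Systems and Control Letters* 11 (1988) 271–275.
8. Frommer, A. and D.B. Szyld, "H-splittings and two-stage iterative methods," *Numerische Mathematik* 63 (1992) 345–356.
9. Hong, J.T. and C.L. Li, "Modulus-based matrix splitting iteration methods for a class of implicit complementarity problems," *Numerical Linear Algebra with Applications* 23 (2016) 629–641.
10. Kumar, B., Deepmala and A.K. Das, "More on modulus based iterative method for solving implicit complementarity problem," arXiv:2303.12519 (2023).
11. Pang, J.S., "The implicit complementarity problem: Part II," Management Science Research Report 459, Carnegie-Mellon University (April 1980).
12. Pang, J.S., "On the convergence of a basic iterative method for the implicit complementarity problem," *Journal of Optimization Theory and Applications* 37 (1982) 149–162.
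13. Wang, A., Y. Cao and Q. Shi, "Convergence analysis of modulus-based matrix splitting iterative methods for implicit complementarity problems," *Journal of Inequalities and Applications* (2018), doi:10.1186/s13660-017-1593-7.
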